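# Recovering tiles by linear programming beyond the ratio $1/\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TBMC algorithm of Beckerleg and Thompson recovers a fully observed block-diagonal binary matrix by linear programming when successive tiles shrink by a ratio of at most $1/\sqrt2$. We ask how much stronger the linear program must be to pass this ratio when most entries are missing. Consider an $m\times m$ matrix with a fixed number of diagonal tiles of fixed proportions, sampled uniformly with $d$ observations per row on average. Let $\Lambda$ be the total area of the smaller tiles divided by the area of the unique largest one. We first show that the guarantee for TBMC survives for $d\ge C\log m$. We then show that, for $\Lambda>1$ and $\log m\ll d\le m^{o(1)}$, the Sherali–Adams level needed for optimal solutions to approach the largest tile is $\Lambda^{\Theta(\log m/\log d)}$. The constant in the exponent lies between $1/12$ and $1$ for every $\Lambda$. In particular, at polylogarithmic $d$, improving on $1/\sqrt2$ within this hierarchy takes $m^{\Theta(1/\log\log m)}$ levels. The lower bound comes from a construction which cancels the long-range correlations of a Markov field exactly while keeping it positive on small subgraphs.

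## 1 Introduction

### 1.1 Binary matrix completion

A recommender database can be viewed as a binary matrix $\mathbf A$ whose entries are known only on a set $\Omega$. Binary matrix completion explains these entries by *tiles*, that is, matrices $\mathbf u\mathbf v^T$ with binary factors. Put $s_{ij}=2A_{ij}-1$. The error of a tile on $\Omega$ is the number of observed ones minus its *gain* $\sum_\Omega s_{ij}u_iv_j$.

The TBMC algorithm [1] follows the recursive scheme of PROXIMUS [2]. It finds a tile, accepts it if its rows match $\mathbf v$, and continues with the other rows. Adapting [3], it finds each tile by solving

$$
\max\ \sum_{\Omega:\,A_{ij}=1}\frac{u_i+v_j}{2}-\sum_{\Omega:\,A_{ij}=0}z_{ij}
\quad\text{s.t.}\quad z_{ij}\ge u_i+v_j-1,\quad u_i,v_j,z_{ij}\in[0,1].
\tag{1}
$$

Beckerleg and Thompson show that (1) has integral vertices and gives a $2$-approximation to the least error. They also prove that TBMC recovers a fully observed block-diagonal matrix whose tiles shrink geometrically with ratio $a\le1/\sqrt2$. Their experiments suggest the same threshold under random erasures, and they leave its analysis open.

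### 1.2 Stronger linear programs

We use their model. Fix $k\ge2$ and $\tau_1>\tau_2\ge\dots\ge\tau_k>0$ with sum $1$. Partition $\{1,\dots,m\}$ into sets $T_l$ of size $\tau_lm+O(1)$, and let $A_{ij}=1$ when $i$ and $j$ lie in the same set. Each entry is observed independently with probability $\rho=d/m$. Write

$$
\Lambda=\frac{\tau_2^2+\dots+\tau_k^2}{\tau_1^2},\qquad g=\frac{\log m}{\log d}.
$$

For geometric tiles, $\Lambda=a^2+\dots+a^{2(k-1)}$. Thus $\Lambda<1$ for every $k$ if $a\le1/\sqrt2$, and $\Lambda>1$ for all large $k$ otherwise. Limits are taken as $m\to\infty$, and "whp" means with probability tending to $1$.

The standard way to strengthen (1) is the Sherali–Adams hierarchy [4]. Let $x$ denote the $2m$ variables $u_i,v_j$. A *level-$r$ solution* $\nu$ assigns a probability distribution on $\{0,1\}^X$ to every set $X$ of at most $r$ variables, and these distributions must agree on intersections. The level-$r$ linear program maximises

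$$
\operatorname{val}(\nu)=\sum_{(i,j)\in\Omega}s_{ij}\,\nu(u_i=v_j=1).
$$

It has size $m^{O(r)}$ and enforces every valid inequality involving at most $r$ rows and columns. Level $2$ is the McCormick relaxation considered in [5]. We measure recovery by

$$
\operatorname{dist}(\nu)=\frac1{2m}\sum_i\nu(x_i\ne x_i^*),
$$

where $x^*$ describes the largest tile.

### 1.3 Contribution and related work

The results are as follows. The last two assume $\Lambda>1$ and

$$
d/\log m\to\infty,\qquad d=m^{o(1)}.\tag{2}
$$

- If $d\ge C\log m$ and $\Lambda<1$, then whp (1) returns the largest tile. For geometric tiles with $a\le1/\sqrt2$, TBMC recovers the whole matrix (Theorem 2).
- If $r\le\Lambda^{(1/12-\varepsilon)g}$, then whp the level-$r$ optimum exceeds the gain of every tile by a constant factor, and every optimal solution has distance bounded away from zero (Theorem 8). This is the main result.
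- If $r\ge\Lambda^{(1+\varepsilon)g}$, then whp every optimal solution has distance $o(1)$ (Theorem 11).

Under (2), all levels from $2$ to $e^{o(g)}$ therefore have the same threshold, $\Lambda=1$. Beyond it, the logarithm of the required level is determined within a factor $12$.

The lower bound concerns this hierarchy, not all algorithms. In the noiseless model the connected components of the observed ones reveal the tiles. A few wrong entries defeat that method, whereas Theorems 8 and 11 remain true after any $o(md)$ observed entries are flipped, since this changes every value by $o(md)$.

### 1.4 Relation to graph-theoretic problems

The sample is a bipartite graph with edge signs $s_{ij}$, and the closest earlier results concern Max-Cut on sparse random graphs. Sherali–Adams lower bounds were proved by Fernandez de la Vega and Kenyon-Mathieu [6] and by Charikar, Makarychev and Makarychev [7]. O'Donnell and Schramm [8] showed that $e^{O(g)}$ levels certify that no large cut exists. The scale $e^{\Theta(g)}$ is thus to be expected. The task here is to locate the transition and to find the dependence on $\Lambda$.

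The solutions in [7] are made consistent by Gaussian rounding. This turns a correlation $1-\eta$ into a disagreement probability of order $\sqrt\eta$, and so loses a square in the exponent near $\Lambda=1$. Our construction has no such loss, and it allows the strongly biased variables needed for large $\Lambda$. We have not seen it elsewhere.

Several tools are borrowed. The removal of long paths follows [7], the closure argument is in the style of [9], and positivity uses Dobrushin's induction for polymer models (see [10]). The upper bound uses the spiders of [8] and the conditioning of [11, 12], which were combined for Max-Cut in [13].

## 2 Recovery guarantees with missing entries

**Lemma 1.** *For every $\eta>0$ there is a $C$ such that, for $d\ge C\log m$, the following hold whp.*

*(S1) For every $l$, each row has $(1\pm\eta)\tau_ld$ observed entries in the columns $T_l$, and likewise with rows and columns exchanged.*

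*(S2) The indicator matrix of $\Omega$ is within $O(\sqrt d)$ of $\rho\mathbf 1\mathbf 1^T$ in operator norm.*

*Under (2) one may take $\eta=o(1)$.*

*Proof.* (S1) follows from Chernoff's bound and a union bound. By [14, Theorem 5.2], a graph on $n$ vertices with independent edges of probability at most $D/n$, where $D\ge\log n$, has adjacency matrix whp within $O(\sqrt D)$ of its mean. Take $n=2m$ and $D=2d$ to obtain (S2). ∎

**Theorem 2.** *There is a $C=C(\tau)$ such that the following hold whp for $d\ge C\log m$. If $\Lambda<1$, the largest tile is the unique optimum of (1) and of every level $r\ge2$. If $\tau_l^2>\sum_{j>l}\tau_j^2$ for every $l$, then TBMC recovers all $k$ tiles.*

*Proof.* Consider (1) on the rows $T_l\cup\dots\cup T_k$ and all columns, where $\tau_l^2>\sum_{j>l}\tau_j^2$. By integrality it suffices to compare tile $l$ with other binary points.

Let $I$ be the rows of $T_l$ which such a point omits, and $J$ the columns outside $T_l$ which it includes. Let $\Psi$ be half the number of observed ones in $J$, minus half the number in $I$, minus the number of observed entries in $(T_l\setminus I)\times J$. Define $\Psi'$ with rows and columns exchanged. The objective exceeds that of tile $l$ by at most $\Psi+\Psi'$.

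Put $\alpha=|I|/|T_l|$, $\beta_j=|J\cap T_j|/|T_j|$ and $\beta=\sum_j\beta_j\le k$. Use (S2) to count entries in $I\times J$, and (S1) for the other counts. This gives

$$
\frac{\Psi}{md}=\frac12\Big(\sum_{j>l}\tau_j^2\beta_j-\tau_l^2\alpha\Big)-\tau_l(1-\alpha)\sum_{j\ne l}\tau_j\beta_j+O\big((\eta+d^{-1/2})(\alpha+\beta)\big).
$$

The main term is affine in $\alpha$. For some $c(\tau)>0$, it is at most $-c\beta$ at $\alpha=0$ and at most $-c$ at $\alpha=1$. Hence it is at most $-c(\alpha+\beta)/(2k)$. For small $\eta$ we get $\Psi<0$ unless $I=J=\emptyset$, and the same holds for $\Psi'$.

Tile $l$ is therefore the unique optimum. Its rows match it exactly, so TBMC accepts it and proceeds to $l+1$.

Finally, the marginals of a level-$r$ solution give a feasible point of (1) with objective at least $\operatorname{val}(\nu)$, and equality holds at the largest tile. This proves the assertion about level $r$. ∎

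## 3 Local distributions on sparse graphs

Fix $0<p\le1/2$ and $0<t<p/(1-p)$. Graphs in this section are simple and have arbitrary edge signs $s_e=\pm1$. Each vertex $i$ carries a bit $x_i$. To *integrate out* $i$ is to average over $x_i\sim\mathrm{Bernoulli}(p)$. For an edge $e=ij$, put

$$
\chi_i=\frac{x_i-p}{\sqrt{p(1-p)}},\qquad w_e=1+s_et\chi_i\chi_j\ \ge\ \delta:=1-\frac{t(1-p)}p>0.
$$

Then $\chi_i$ integrates to $0$ and $\chi_i^2$ to $1$. For a set of edges $R$, write $w_R$ and $s_R$ for the corresponding products.

On a forest, $\prod_ew_e$ is the density of a Markov field in which a path of length $\ell$ carries correlation $\pm t^\ell$. This correlation never vanishes, so the fields on different subgraphs of a graph with cycles need not agree. We add small terms which cancel it exactly along paths of length $L$. Throughout, $L$ is large, and in particular $Lt^L\le1/2$.

### 3.1 Paths and cycles

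Let $\mathbf e_1,\dots,\mathbf e_{L-1}$ be the standard basis of $\mathbb R^{L-1}$, and put $\mathbf e_0=\mathbf e_L=0$. Define

$$
N\mathbf e_j=t\mathbf e_{j+1}\ \ (1\le j<L),\qquad Q=N-t\mathbf e_1\mathbf 1^T,\qquad \kappa_\ell=t\,\mathbf 1^TQ^{\ell-1}\mathbf e_1 .
$$

Then $N^{L-1}=0$. Induction gives $Q^j\mathbf e_1=t^j(\mathbf e_{j+1}-\mathbf e_j)$ for $0\le j<L$, and then $Q^L\mathbf e_1=t^L\mathbf e_1$. These vectors span the space, so $Q^L=t^LI$. Consequently

$$
\kappa_\ell=\begin{cases}t^\ell&\ell\equiv1\pmod L,\\-t^\ell&\ell\equiv0\pmod L,\\0&\text{otherwise,}\end{cases}
\qquad\qquad |\operatorname{tr}Q^\ell|\le Lt^\ell .\tag{3}
$$

We define functions $c_P$ and $W_P$ of the bits on a path $P$ by recursion on its length.

- If $P$ has no edges, $W_P=1$. For a single edge, $c_e=w_e$.
- If $P$ has $\ell\ge2$ edges and ends $i,j$, then $c_P=s_P\,\kappa_\ell\,\chi_i\chi_j\,W_{P^\circ}$, where $P^\circ$ is $P$ with its ends removed.
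- For each set of interior vertices, cut $P$ at those vertices and multiply the functions $c$ of the pieces. Then $W_P$ is the sum of these products.

For a cycle $C$ with $\ell>L$ edges, define $c_C$ and $W_C$ by

$$
W_C=c_C+\sum_{\text{nonempty sets of cuts}}\ \prod_{\text{pieces }P}c_P,\qquad c_C=s_C\operatorname{tr}(Q^\ell)\,W_C.\tag{4}
$$

A single cut produces a path whose two ends carry the same bit. By (3), these equations have a unique solution.

**Lemma 3.** *(a) Integrating out an end of a path $P$ turns $W_P$ into the function $W$ of the remaining path.*

*(b) Let $B$ be a subpath of length $L$ of a path or cycle $R$. Integrating out the interior of $B$ turns $W_R$ into the product of the functions $W$ of the remaining paths.*

*Proof.* Expand each single-edge piece as $1+s_e\kappa_1\chi_i\chi_j$. A term of $W_R$ is then specified by a set of *marked* edges, together with a choice of "cut" or "joined" wherever two marked edges meet. An unmarked edge has weight $1$. A marked piece $P$ of length $\ell\ge1$ has weight $s_P\kappa_\ell\chi_i\chi_jW_{P^\circ}$.

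For (a), the terms whose last edge is marked integrate to zero. The other terms form the required function.

For (b), first let $R$ be a path, and use induction on its length. A term integrates to zero if a marked and an unmarked edge meet in the interior of $B$. The terms with $B$ wholly unmarked sum to the required product. We must show that the terms with $B$ wholly marked cancel.

Group these terms by fixing everything except the $L-1$ choices in the interior of $B$. A cut there contributes $\chi_i^2$, which integrates to $1$. A joined vertex occurs only in one factor $W_{P^\circ}$. By (a) and the induction hypothesis, these factors integrate to the product of $W$ over the maximal runs of joined vertices outside the interior of $B$. After integration, the terms of a group therefore differ only in their products of the numbers $\kappa_\ell$.

Along a maximal stretch of marked edges, that product has the form $t\mathbf 1^TM_1M_2\cdots M_h\mathbf e_1$. There is one matrix for each interior vertex, equal to $Q$ at a joined vertex and $t\mathbf e_1\mathbf 1^T$ at a cut. Summing over the group inserts the factor

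$$
(Q+t\mathbf e_1\mathbf 1^T)^{L-1}=N^{L-1}=0.
$$

Now let $R$ be a cycle $C$ of length $\ell$. The same argument applies, with the matrix product replaced by its trace when every edge is marked. The only exception is the term $c_C$, whose integral is not yet known. Let $Y$ be the integral of $W_C$, and $Y_0$ its claimed value. The group containing $c_C$ would cancel if $Y$ were replaced by $Y_0$ in that term. Hence

$$
Y=Y_0+s_C\operatorname{tr}(Q^\ell)(Y-Y_0),
$$

and so $Y=Y_0$. ∎

**Lemma 4.** *Fix $\lambda>1$. For large $L$, every path $R$ of length $\ell\ge2$ and every cycle $R$ of length $\ell>L$ satisfies $|c_R|\le(\lambda t)^\ell w_R$ pointwise.*

*Proof.* Put $\lambda_0=\sqrt\lambda$ and $C_1=(1-p)/(p\delta^2)$. Take $L$ so large that

$$
\lambda_0^{-1}+C_1\sum_{j\ge L}jt^j\le1,\qquad \max(C_1,2L)\le\lambda_0^L.
$$

We prove $|W_P|\le\lambda_0^\ell w_P$ for paths by induction on $\ell$. The induction hypothesis gives $|c_{P'}|\le C_1(\lambda_0t)^jw_{P'}$ for pieces of length $2\le j\le\ell$. By (3), these pieces vanish when $j<L$. Splitting off the first piece, we obtain

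$$
\frac{|W_P|}{w_P}\le\lambda_0^{\ell-1}+\sum_{j\ge L}C_1(\lambda_0t)^j\lambda_0^{\ell-j}\le\lambda_0^\ell .
$$

On a cycle, split off the piece containing a fixed edge. A piece of length $j$ has $j$ possible positions, so the sum in (4) is also at most $\lambda_0^\ell w_C$ in absolute value. Thus $|W_C|\le2\lambda_0^\ell w_C$ and $|c_C|\le2L(\lambda_0t)^\ell w_C$. In both cases $c_R\neq0$ forces $\ell\ge L$, and the lemma follows. ∎

### 3.2 General graphs

Let $H$ have girth greater than $2L+2$. A *joint* is a pair of edges with a common vertex. A set $M$ of joints is *admissible* if its joints at each vertex are disjoint pairs. Such a set links the edges of $H$ into open and closed trails. We read each trail $R$ as an abstract path or cycle, with bits copied from the vertices it visits. Put

$$
c(M)=\prod_Rc_R,\qquad W(M)=\prod_RW_R,\qquad W_H=\sum_{M\text{ admissible}}c(M).
$$

The definitions in Section 3.1 say that $W(M)=\sum_{M'\subseteq M}c(M')$.

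A *reduction* of $H$ deletes one of the following, with its incident edges:

- a vertex of degree at most one;
- the interior of a path of length $L$ whose interior vertices all have degree two.

**Lemma 5.** *If $H'$ is a reduction of $H$, then integrating out the deleted vertices turns $W_H$ into $W_{H'}$.*

*Proof.* This is clear for an isolated vertex. Otherwise let $B$ be the set of deleted edges, and $I$ the set of joints at deleted vertices, which is empty in the case of a leaf. For admissible $M$ disjoint from $I$, Möbius inversion gives

$$
\sum_{I'\subseteq I}c(M\cup I')=\sum_{M'\subseteq M}(-1)^{|M\setminus M'|}\,W(M'\cup I).\tag{5}
$$

In $M'\cup I$, the edges of $B$ are consecutive on one trail, and each deleted vertex occurs once. By Lemma 3, $W(M'\cup I)$ integrates to the function $W(M'')$ of $H'$, where $M''$ consists of the joints of $M'$ that use no edge of $B$.

If some joint of $M$ uses an edge of $B$, the terms on the right of (5) therefore cancel in pairs. Otherwise they sum to the function $c(M)$ of $H'$. Summing over $M$ proves the lemma. ∎

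**Lemma 6.** *Fix $t_1\in(t,1)$. For large $L$, if $H$ has at most $t_1^{-L/2}$ vertices, then $W_H>0$ pointwise.*

*Proof.* Fix the bits, and choose $\lambda>1$ with $\lambda^2t<t_1$. Give each trail $R$ of length at least two the weight $z_R=c_R/w_R$. For a set $F$ of edges, let $Z(F)$ be the sum of $\prod z_R$ over all families of edge-disjoint such trails in $F$. Then $W_H=w_{E(H)}Z(E(H))$.

By the girth assumption, a trail of length at most $L+1$ is determined by its ends. An open trail with $z_R\ne0$ has length $jL$ or $jL+1$ for some $j\ge1$, and so is determined by $j+1$ vertices. A closed trail of length $\ell$ is determined by $\lceil\ell/L\rceil$ vertices. In each case a trail of length $\ell$ needs at most $2\ell/L$ vertices, so at most $2t_1^{-\ell}$ such trails have nonzero weight. By Lemma 4, for large $L$,

$$
\sum_R\lambda^{|R|}|z_R|\le2\sum_{\ell\ge L}(\lambda^2t/t_1)^\ell\le1-\lambda^{-1}.
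$$

We show by induction on $|F|$ that $Z(F)\ge Z(F-e)/\lambda>0$ for every $e\in F$, starting from $Z(\emptyset)=1$. We have

$$
Z(F)=Z(F-e)+\sum_{R\subseteq F,\ e\in R}z_R\,Z(F\setminus R).
$$

The induction hypothesis gives $0<Z(F\setminus R)\le\lambda^{|R|}Z(F-e)$, and the previous bound completes the step. ∎

### 3.3 Consistent distributions

The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components.

**Proposition 7.** *Fix $p,t$ as above and $0<\varepsilon<1/6$, and let $g_0$ be sufficiently large. Suppose that every subgraph of a signed graph $G$ with $n\le t^{-g_0}$ vertices has cycle rank at most $n/g_0$. Then there is a solution of level $r=\lfloor t^{-(1/6-\varepsilon)g_0}\rfloor$ on the vertices of $G$ such that*

$$
\nu(x_i=x_j=1)=p^2+s_{ij}\,t\,p(1-p)\qquad\text{for every edge }ij.\tag{6}
$$

*Proof.* Let $L=\lfloor(1-\varepsilon)g_0/3\rfloor$. The girth of $G$ is at least $g_0>2L+2$. For $|X|\le r$, call a subgraph *$X$-reduced* if it contains $X$ and has no reduction that deletes only vertices outside $X$. We use the following observation.

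$(*)$ If $F\subseteq F'$ and $F$ is $X$-reduced, then a reduction of $F'$ outside $X$ deletes no vertex of $F$.

Indeed, vertices of $F$ outside $X$ have degree at least two in $F$. So if $F$ met the interior of a deleted path, it would contain the whole path and would have the same reduction.

*Size.* Let $F$ be $X$-reduced, with $n\le t^{-g_0}$ vertices. Its *nodes* are the vertices of $X$ and the $b$ other vertices of degree at least three. By the girth bound, no component is a cycle without nodes. The nodes divide the edges into $h$ threads, each of length less than $L$.

We have $3b\le2h$ and $n\le|X|+hL$, and the cycle rank is at least $h-b-|X|$. Hence

$$
\frac h3-|X|\le\frac{|X|+hL}{g_0}\le|X|+(1-\varepsilon)\frac h3.
$$

It follows that $h\le6|X|/\varepsilon$ and $n\le7L|X|/\varepsilon$. For large $g_0$ this is at most $t^{-g_0}/2$, and also at most $t_1^{-L/2}$ with $t_1=t^{1-\varepsilon}$.

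*Consistency.* By $(*)$, a union of $X$-reduced subgraphs is $X$-reduced. The size bound then shows that there is a unique maximal one, $H(X)$, among those with at most $t^{-g_0}$ vertices. It also shows that $H(\emptyset)$ is empty.

Let $X\subseteq Y$ with $|Y|\le r$. Then $H(X)\cup Y$ is $Y$-reduced, so $H(X)\subseteq H(Y)$. Reduce $H(Y)$ outside $X$ for as long as possible. The result is $X$-reduced and contains $H(X)$ by $(*)$, so it equals $H(X)$. By Lemma 5, $W_{H(Y)}$ integrates to $W_{H(X)}$.

Taking $X=\emptyset$ and using Lemma 6, we see that each $W_{H(Y)}$ is a probability density with respect to independent Bernoulli$(p)$ bits. The marginals of these densities on the sets $Y$ form a level-$r$ solution.

*Edges.* Let $X$ be the two ends of an edge $e$. Then $H(X)$ contains $e$. It is connected, since any other component would be $\emptyset$-reduced.

Suppose that $H(X)$ is larger than $e$. The degrees in $X$ then sum to at least three, so $3b+3\le2h$. The cycle rank is $h-b-1\ge h/3$. As this is positive, there are at most as many vertices as edges, so $n\le hL$. This contradicts $L<g_0/3$. Thus $W_{H(X)}=w_e$, which gives (6). ∎

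## 4 The lower bound

Put $\Lambda_0=\sqrt{2(1+\Lambda)}-1$. Since $2(1+\Lambda)\ge(1+\sqrt\Lambda)^2$, we have $\Lambda_0\ge\sqrt\Lambda$.

**Theorem 8.** *Assume (2), and fix $\Lambda>1$ and $0<\varepsilon<1/6$. There is a $c>0$ such that whp, for all*

$$
2\le r\le\Lambda_0^{(1/6-\varepsilon)g},
$$

*the level-$r$ optimum exceeds the gain of every tile by at least $c\,md$, and every optimal solution has $\operatorname{dist}(\nu)\ge c$.*

*Proof.* Let $S=\sum_l\tau_l^2$ and $p_0=1/(1+\Lambda_0)<1/2$. Then $2p_0^2S=\tau_1^2$ and $p_0/(1-p_0)=1/\Lambda_0$. Choose $p$ slightly above $p_0$, and then $t$ slightly below $p/(1-p)$, so that

$$
V_0:=S\big(p^2+tp(1-p)\big)-(1-S)\big(p^2-tp(1-p)\big)>\tau_1^2 .
$$

This is possible with $t$ arbitrarily close to $1/\Lambda_0$. Put $g_0=(1-\varepsilon)g$, which tends to infinity by (2).

Call a connected subgraph of the sample *dense* if it has $n\le t^{-g_0}=m^{o(1)}$ vertices and cycle rank $h>n/g_0$. It is specified by a plane spanning tree, an embedding of that tree, and $h$ further edges. There are at most $4^n\cdot2m^n\cdot n^{2h}$ choices, each present with probability at most $\rho^{n-1+h}$. Moreover $(4d)^n\le m^{(1-\varepsilon+o(1))h}$. The expected number of vertices in dense subgraphs is therefore at most

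$$
\sum_{h\ge1}\ \sum_{n\le\min(hg_0,\,t^{-g_0})}2nm\,(4d)^n\Big(\frac{n^2d}{m}\Big)^h\le m\sum_{h\ge1}m^{-(\varepsilon-o(1))h}=o(m).
$$

Delete all edges at these vertices. By Markov's inequality and (S1), whp only $o(md)$ edges are lost. Cycle rank is additive over components, so the remaining graph satisfies the hypothesis of Proposition 7.

Apply the proposition with $\varepsilon/2$. If $t$ is close enough to $1/\Lambda_0$, the resulting level is at least $\Lambda_0^{(1/6-\varepsilon)g}$. By (6) and (S1), the value of the solution is $(V_0+o(1))md$.

Now consider a tile containing proportions $p_l$ of the rows and $q_l$ of the columns of $T_l$. By (S2), its gain is

$$
md\sum_l\tau_lp_l\Big(\tau_lq_l-\sum_{j\ne l}\tau_jq_j\Big)+o(md).
$$

At most one bracket is positive, so the gain is at most $(\tau_1^2+o(1))md$. This proves the first assertion.

For the second, note that

$$
|\nu(u_i=v_j=1)-u_i^*v_j^*|\le\nu(u_i\ne u_i^*)+\nu(v_j\ne v_j^*).
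$$

All degrees are at most $2d$, so $\operatorname{val}(\nu)\le(\tau_1^2+4\operatorname{dist}(\nu)+o(1))md$. Both assertions hold with $c=(V_0-\tau_1^2)/5$. ∎

The construction also bears on the factor $2$ in [1]. If $\log r=o(g)$, we may take $p=1/2$ and $t$ arbitrarily close to $1$. The relaxation then reports an error of at most $(S/2+o(1))md$, while every tile has error at least $(S-\tau_1^2-o(1))md$. The integrality gap is thus at least $2\Lambda/(1+\Lambda)-o(1)$, which approaches $2$ for large $\Lambda$.

## 5 Recovery at higher levels

Write $\bar y=1-y$. For a solution $\nu$, let $p_l$ and $q_l$ be the averages of $\nu(u_i=1)$ and $\nu(v_j=1)$ over $T_l$. Let $Y_{ll'}$ be the average of $\nu(u_i=v_j=1)$ over the observed entries of $T_l\times T_{l'}$. Under (2) and (S1),

$$
\frac{\operatorname{val}(\nu)}{md}=V(Y)+o(1),\qquad V(Y):=\sum_l\tau_l^2Y_{ll}-\sum_{l\ne l'}\tau_l\tau_{l'}Y_{ll'} .
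$$

Let $\mathcal K_t$ be the compact set of triples $(p,q,Y)$, with entries in $[0,1]$, such that for all $l,l'$

$$
Y_{ll'}\le\min(p_l,q_{l'}),\qquad |Y_{ll'}-p_lq_{l'}|\le t\sqrt{p_l\bar p_l\,q_{l'}\bar q_{l'}}.\tag{7}
$$

We first show that a high level enforces (7), and then that (7) singles out the largest tile.

### 5.1 Correlation on observed entries

**Lemma 9.** *Assume (2), (S1) with $\eta=o(1)$, and (S2). Fix $t\in(0,1)$ and $\varepsilon>0$. Let $\nu$ have level $r\ge t^{-(1+2\varepsilon)g}$, and suppose that its mean absolute covariance over all pairs of variables is $o(1)$. Then (7) holds up to an additive $o(1)$.*

*Proof.* The first inequality follows from (S1). For the second, fix $l,l'$, and let $i_0,i_1,\dots$ be the stationary random walk on the observed entries of $T_l\times T_{l'}$. Its stationary law is uniform on each side up to a factor $1+o(1)$. By (S1) and (S2), its eigenvalues, apart from one copy each of $1$ and $-1$, are $O(d^{-1/2})$.

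Multiply the row variables by $\alpha$ and the column variables by $\beta$, where $|\alpha|,|\beta|\le1$. Let $K$ be the resulting covariance matrix. Its entries have modulus at most $1$, and its principal submatrices of order at most $r$ are positive semidefinite. Put $f(j)=\mathbb E\,K(i_0,i_j)$ and $F_j=f(2j)$. We claim that

$$
f(1)\le tf(0)+o(1).\tag{8}
$$

Define a linear functional on polynomials by $\mathcal L(z^j)=f(j)$. Let $y=\sum y_jz^j$ have at most three terms, and run $n=\lfloor r/3\rfloor$ independent walks from one stationary starting point. Put weight $y_j$ on the $j$th vertex of each walk. The quadratic form of $K$ is nonnegative on this vector. By reversibility, its expectation is at most $n(n-1)\mathcal L(y^2)+n\|y\|_1^2$. Hence

$$
\mathcal L(y^2)\ge-\|y\|_1^2/(n-1).\tag{9}
$$

Let $F_\infty$ be the mean of $K$ over independent stationary pairs on the same side. By hypothesis, $F_\infty=o(1)$. Cauchy–Schwarz in the Frobenius norm gives $|F_j-F_\infty|\le\sqrt{2m}\,(C/d)^j$. With $J=\lceil(1+\varepsilon)g/2\rceil$, this is at most $m^{-\varepsilon/3}$ for $j\ge J$.

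Put $D_i=t^{-2i}(F_i-2F_{i+1}+F_{i+2})$. Then $D_0\le4$, and $D_J=o(1)$ because $t^{-2J}=m^{o(1)}$. Apply (9) to $y=(z/t)^i(1-z^2/t^2)(1-z^2)$. For $0\le i\le J-2$ this gives

$$
D_i-2D_{i+1}+D_{i+2}\ge-O(t^{-2J}/r)=-o(J^{-2}).
$$

By this approximate convexity, $D_i\le5$ for all $i\le J$. For each fixed $j$, summing twice gives

$$
F_j=F_J+(J-j)(F_J-F_{J+1})+\sum_{i=j}^{J-1}(i-j+1)t^{2i}D_i\le\frac{5t^{2j}}{(1-t^2)^2}+o(1).
$$

By (9) with $y=(z/t)^i(1-z^2/t^2)$, the sequence $t^{-2i}F_i$ is convex up to $o(1)$ on $0\le i\le j$. Since $F_0\ge0$, it follows that

$$
t^{-2}F_1\le F_0+\frac{5}{j(1-t^2)^2}+o(1).
$$

As $j$ is arbitrary, $F_1\le t^2F_0+o(1)$. Now (9) with $y=t-z$ gives $2tf(1)\le t^2F_0+F_1+o(1)$, which proves (8).

Let $\Gamma$ be the mean unscaled covariance on the observed entries of the block. Put $\sigma=p_l\bar p_l$ and $\sigma'=q_{l'}\bar q_{l'}$. By concavity of $y\bar y$, (8) gives

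$$
\alpha\beta\,\Gamma\le\tfrac t2(\alpha^2\sigma+\beta^2\sigma')+o(1).
$$

Take $\alpha=\sqrt{\sigma'}$ and $\beta=\pm\sqrt\sigma$, so that $\sqrt{\sigma\sigma'}\,|\Gamma|\le t\sigma\sigma'+o(1)$. Cauchy–Schwarz also gives $|\Gamma|\le\sqrt{\sigma\sigma'}+o(1)$, which covers the case of small $\sigma\sigma'$. Together these yield $|\Gamma|\le t\sqrt{\sigma\sigma'}+o(1)$. Finally, $Y_{ll'}=p_lq_{l'}+\Gamma+o(1)$ by (S2). ∎

### 5.2 The block problem

**Lemma 10.** *Let $\Lambda>1$ and $0<t<1/\Lambda$. The maximum of $V$ on $\mathcal K_t$ is $\tau_1^2$, and it is attained only when $p=q=(1,0,\dots,0)$.*

*Proof.* Write $\mu_l=Y_{ll}$. Define a symmetric function by $\phi(\mu,\mu')=\max(0,\mu'-t\bar\mu)$ for $\mu\ge\mu'$. We first show that

$$
Y_{ll'}+Y_{l'l}\ge\phi(\mu_l,\mu_{l'})\qquad(l\ne l').\tag{10}
$$

Use unprimed letters for tile $l$ and primed letters for tile $l'$, with $\mu\ge\mu'$. The function $h(y)=y(y+t\bar y)$ is an increasing bijection of $[0,1]$. Since $\sqrt{pq}+\sqrt{\bar p\bar q}\le1$, (7) gives $\mu\le h(\sqrt{pq})$. Put $y=h^{-1}(\mu)$ and $y'=h^{-1}(\mu')$. Then $y'\le y\le\sqrt{pq}$ and $y'\le\sqrt{p'q'}$.

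By (7) and the AM–GM inequality, $Y_{ll'}\ge\frac12(pq'-t^2\bar p\bar q')$, and similarly for $Y_{l'l}$. Since $\bar p,\bar q\le\bar\mu$ and $\bar p',\bar q'\le\bar\mu'$, we obtain

$$
Y_{ll'}+Y_{l'l}\ge yy'-t^2\bar\mu\bar\mu'.
$$

The identity $1-h(y)=\bar y\,(1+(1-t)y)$ gives $\bar\mu\ge\bar y$ and $t\bar\mu'\le t(2-t)\bar y'\le\bar y'$. Therefore

$$
Y_{ll'}+Y_{l'l}+t\bar\mu\ \ge\ yy'+t\bar\mu y'\ \ge\ y'(y+t\bar y)\ \ge\ h(y')=\mu'.
$$

This proves (10), and hence

$$
V(Y)\le\Phi(\mu):=\sum_l\tau_l^2\mu_l-\sum_{l<l'}\tau_l\tau_{l'}\phi(\mu_l,\mu_{l'}).
$$

Let $\theta=t/(1+t)$, and round all coordinates using one uniform $U\in(0,1)$. A coordinate $\mu\ge\theta$ becomes $1$ if $U<(\mu-\theta)/(1-\theta)$. A coordinate $\mu<\theta$ becomes $0$ if $U<(\theta-\mu)/\theta$. All other coordinates become $\theta$. This preserves means and order.

It also preserves the mean of $\phi$. If both arguments are at most $\theta$, then $\phi$ vanishes before and after rounding. If both are at least $\theta$, then $\phi$ is affine once their order is fixed. If $\mu\ge\theta>\mu'$, only the outcome $(1,\theta)$ contributes, and the mean is

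$$
\theta\max\Big(0,\frac{\mu-\theta}{1-\theta}-\frac{\theta-\mu'}{\theta}\Big)=\phi(\mu,\mu').
$$

It remains to examine $\mu\in\{0,\theta,1\}^k$. The assumption $t\Lambda<1$ means that $\theta S<\tau_1^2$, where $S=\sum_l\tau_l^2$. If no coordinate equals $1$, then $\Phi\le\theta S<\tau_1^2$. Otherwise let $j$ be the first index with $\mu_j=1$. Since $\phi(1,\mu_l)=\mu_l$,

$$
\Phi(\mu)\le\tau_j^2+\sum_{l\ne j}\mu_l\tau_l(\tau_l-\tau_j).
$$

For $j>1$ this is at most $\tau_j^2+\theta S(1-\tau_j/\tau_1)<\tau_1^2$. For $j=1$ it is at most $\tau_1^2$, with equality only at $(1,0,\dots,0)$.

Thus $V\le\tau_1^2$, and equality forces $\mu=(1,0,\dots,0)$. In that case (7) gives $p_1=q_1=1$, $Y_{1l}=q_l$ and $Y_{l1}=p_l$. Equality then forces $p_l=q_l=0$ for $l>1$, and this point attains $\tau_1^2$. ∎

### 5.3 The recovery guarantee

**Theorem 11.** *Assume (2), and fix $\Lambda>1$ and $\varepsilon,\zeta>0$. There is a $\delta>0$ such that whp every solution of level $r\ge\Lambda^{(1+\varepsilon)g}$ with value at least $(\tau_1^2-\delta)md$ has $\operatorname{dist}(\nu)\le\zeta$. In particular, every optimal solution has distance $o(1)$.*

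*Proof.* Choose $t<1/\Lambda$ and $\varepsilon'>0$ such that $r/2\ge t^{-(1+2\varepsilon')g}$ for large $m$.

Let $n=\lfloor r/2\rfloor$, and choose variables $i,i_1,\dots,i_n$ independently and uniformly. The chain rule for mutual information gives

$$
\sum_{j=0}^{n-1}\mathbb E\,I(x_i;x_{i_{j+1}}\mid x_{i_1},\dots,x_{i_j})\le\log2.
$$

Some term is at most $(\log 2)/n$. Conditioning on the corresponding $x_{i_1},\dots,x_{i_j}$ expresses $\nu$ as a mixture of solutions of level at least $r/2$. By the inequalities of Pinsker and Markov, all but $o(1)$ of the mixture has mean absolute covariance $o(1)$. The exceptional part contributes $o(md)$ to the value.

By Lemma 9 and compactness, the triples $(p,q,Y)$ of the other components lie within $o(1)$ of $\mathcal K_t$. By Lemma 10, these components have value at most $(\tau_1^2+o(1))md$. Those with distance above $\zeta/2$ have value at most $(\tau_1^2-\delta_0)md$, for some constant $\delta_0>0$.

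The latter components therefore carry mass at most $\delta/\delta_0+o(1)$. Taking $\delta=\zeta\delta_0/3$ gives $\operatorname{dist}(\nu)\le\zeta$. The last assertion follows because the largest tile has value $(\tau_1^2+o(1))md$. ∎

## 6 Conclusion and future directions

For sparse random samples satisfying (2), the ratio $1/\sqrt2$ is the threshold of the simple program (1) and of every Sherali–Adams level up to $e^{o(g)}$. At level $r=e^{\kappa g}$, with $\kappa>0$ fixed, the largest tile is approximately recovered when $1<\Lambda<e^{\kappa}$ and is not recovered when $\Lambda>e^{12\kappa}$.

We have not determined the exact exponent between these bounds, nor the behaviour at $\Lambda=1$. It also remains open whether Theorem 11 can be strengthened to exact recovery, and whether Theorem 8 extends to arbitrary linear relaxations of comparable size.
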